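# The Incentive Ratio of Hierarchical Multi-resource Fair Queueing with Finite Flows

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hierarchical Dominant Resource Fair Queueing (H-DRFQ) is meant to guarantee each group of flows its share and to stop any flow from finishing sooner by inflating its demand. We show that the second property fails when flows are finite, and we determine by how much. We use the fluid model with $m$ resources, positive demands, arbitrary weights and any number of flows, all present at time zero. For a flow at depth $H$, with $m,H\ge2$, the worst-case speedup from inflation under collapsed H-DRFQ is exactly $1+m^{H-2}$. An arbitrarily small inflation suffices to approach it. Under dove-tailing H-DRFQ with unlimited memory, the worst-case speedup is $\Theta(\min\{m,H\})$. It is exactly $2$ for two resources and exactly $H$ when $m\ge2H$. Finally, with two or more resources, every work-conserving scheduler that provides the hierarchical share guarantee at all times can be manipulated. If one flow may arrive late, the speedup is unbounded for every such scheduler.

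## I. Introduction

A middlebox spends several resources, such as CPU time and link bandwidth, on each packet. Dominant Resource Fair Queueing (DRFQ) [2] shares these resources among flows. You, Zhao, Feng, Quek and Li [1] extended it to a tree of groups, in two versions called collapsed and dove-tailing H-DRFQ. They state two main properties. The *hierarchical share guarantee* gives every node its weighted fraction of its parent's service. *Strategy-proofness* says that a flow cannot finish earlier by making its packets more expensive.

The argument for strategy-proofness in [1] compares service rates for a fixed set of backlogged flows. A finishing time, however, depends on all the backlogged sets that a flow meets, and the flow's own demand affects which sets these are. We therefore ask: *when flows are finite, how much sooner can a flow finish by inflating its demand?*

The hierarchy is what makes a gain possible. As the members of a group finish, the group's dominant resource changes. A flow that inflates its demand shifts the times of these changes. Two groups that would have competed for one resource may then use different resources, and both run faster. Higher levels of the tree can multiply this gain.

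Our contributions are the following. They concern the fluid model of Section II, with all flows present at time zero unless stated otherwise.

- For collapsed H-DRFQ with $m,H\ge2$, the worst-case speedup is exactly $1+m^{H-2}$. (Section IV)
- For dove-tailing H-DRFQ with unlimited memory, it lies between $\min\{\lfloor m/2\rfloor,H\}$ and $\min\{m,H\}$. The two algorithms have the same ideal shares in [1], yet their incentives differ exponentially. (Section V)
- For $m\ge2$, no work-conserving scheduler that provides the hierarchical share guarantee at all times is strategy-proof. With one late arrival, none is strategy-proof within any constant factor. This extends to packet schedulers that meet the guarantee up to an additive constant. (Section VI)

## II. Preliminaries

### A. Notations

A hierarchy is a rooted tree with root $R$ whose leaves are flows. Node $v$ has parent $P(v)$ and weight $\phi_v>0$, and the weights of siblings sum to the weight of their parent. Only ratios between siblings matter, so we specify only those. A node may have a single child.

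There are $m$ resources, each of unit capacity. Flow $i$ has a *demand* $s_i\in\mathbb R^m_{>0}$, which is its packet profile multiplied by its number of packets. We write $\|\cdot\|$ for the maximum norm, $\|\cdot\|_1$ for the sum norm, $e_r$ for the unit vectors and $\mathbf 1$ for the all-ones vector.

As in [3], a *fluid schedule* serves flow $i$ at a rate vector $u_i(t)$ that is a nonnegative multiple of $s_i$. For a group $v$, $u_v$ is the sum of the rates of its flows. Put $U_v(t)=\int_0^t u_v$. Capacity requires $\|u_R(t)\|\le1$. Flow $i$ finishes when $U_i=s_i$. A node is *backlogged* while some flow in its subtree has arrived and is unfinished.

### B. Properties of Hierarchical Scheduling

**Definition 1 (Fair schedule).** A schedule is *work-conserving* if $\|u_R(t)\|=1$ while $R$ is backlogged. It is *fair* if, in addition, for almost every $t$ and every backlogged $v\ne R$,

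$$\|u_v(t)\|\ \ge\ \frac{\phi_v}{\phi_{P(v)}}\,\|u_{P(v)}(t)\|. \tag{1}$$

Inequality (1) is the hierarchical share guarantee in the dominant-share form in which [1] proves it.

**Definition 2 (Incentive ratio).** A flow *inflates* its demand $s$ by replacing it with some $\tilde s\ge s$, coordinatewise. Let $T$ and $\tilde T$ be its finishing times in the truthful and the inflated run. The *incentive ratio* is the supremum of $T/\tilde T$ over all inflations and all instances with $m$ resources in which the flow has $H$ ancestors.

Strategy-proofness means that this ratio is $1$. A tilde always refers to the inflated run.

### C. Review: The Two H-DRFQ Algorithms

Both algorithms are work-conserving.

*1) Collapsed H-DRFQ* flattens the tree and recomputes the leaf weights whenever the set of backlogged flows changes. The weights are chosen so that backlogged siblings have equal values of $\|u_v(t)\|/\phi_v$. This schedule is fair by the triangle inequality.

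*2) Dove-tailing H-DRFQ* remembers the past service of each node. We take the memory to be unlimited, so backlogged siblings have equal values of $\|U_v(t)\|/\phi_v$.

We denote their incentive ratios by $\rho^c(m,H)$ and $\rho^t(m,H)$. Both are nondecreasing in $m$ and $H$, because duplicating a resource or adding a root with one child changes no finishing time.

### D. A Simple Example of Manipulation

Let the root have two children of equal weight, a group $A$ and a flow $b$. Let $A$ contain flows $a,c,d$ with weights $1:2:1$. The demands on CPU and link are

$$s_a=\langle126,126\rangle,\quad s_b=\langle210,420\rangle,\quad s_c=\langle120,240\rangle,\quad s_d=\langle126,63\rangle .$$

Under collapsed H-DRFQ, $b$ and $c$ finish together at time $840$. The remaining $12$ units of CPU work of $a$ and $d$ follow, so $T=852$.

Now inflate $s_a$ to $\langle140,126\rangle$. Flow $c$ finishes at time $816$, when $b$ still needs $\langle6,12\rangle$. This remainder is served alongside $\langle12,8.4\rangle$ of work from $A$, which takes $20.4$ time units and completes $b$ and $d$. Flow $a$ then needs $14$ more units, so $\tilde T=850.4<T$.

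## III. Demand Paths

The *demand path* of a node $v$ is the curve traced by $U_v$. All lengths are measured in the maximum norm. We parametrize the path as $\gamma_v(\ell)$, where $\ell$ is

- the length traversed, under the collapsed rule;
- the norm of the current point, under the dove-tailing rule.

The second parametrization is well defined because all demands are positive. We keep $\gamma_v$ constant after the path ends.

The path of a flow is the segment from $0$ to its demand. Under either rule, the backlogged children $j$ of a group are at parameters $\phi_jV$ for a common $V$. The path of the group is therefore $V\mapsto\sum_j\gamma_j(\phi_jV)$. By induction, *each path is polygonal and depends only on the subtree of its node*. Elapsed time is the length traversed on the root's path.

**Lemma 1.** *For any $g_1,\dots,g_J\in\mathbb R^m_{>0}$, there is a group of $J$ flows whose path, under both rules, consists of the segments $g_1,\dots,g_J$ in this order.*

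*Proof.* Set $g_{J+1}=0$. Choose $\varepsilon>0$ so small that every $z_j=\varepsilon^jg_j-\varepsilon^{j+1}g_{j+1}$ is positive. Put $V_j=\sum_{k=1}^j\varepsilon^{-k}$, and give flow $j$ weight $\|z_j\|$ and demand $V_jz_j$. The group's path is $\sum_j\min\{V,V_j\}z_j$. On $[V_{j-1},V_j]$ it has velocity $\varepsilon^jg_j$ for a duration $\varepsilon^{-j}$. ∎

Fix a flow $a$ with demand $s$ and inflated demand $\tilde s$. Let $v_0=a,v_1,\dots,v_H=R$ be the nodes from $a$ to the root. Summing over the siblings $j$ of $v_{h-1}$, define

$$\beta_h(\ell)=\sum_j\gamma_j\big(\ell\,\phi_j/\phi_{v_{h-1}}\big).$$

This function is coordinatewise nondecreasing and is the same in both runs. Until $a$ finishes,

$$U_{v_h}=\gamma_{v_{h-1}}(\ell)+\beta_h(\ell)\quad\text{when $v_{h-1}$ is at parameter $\ell$.} \tag{2}$$

Let $L_h$ be the length traversed by $v_h$ when $a$ finishes, so that $L_H=T$. The next lemma shows that nothing is gained at the first level.

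**Lemma 2.** *Under both rules, $\tilde L_1\ge L_1$.*

*Proof.* Put $\mu=\|s\|$ and $\tilde\mu=\|\tilde s\|$. By (2), $L_1=\int_0^\mu\|s/\mu+\dot\beta_1\|$, and similarly for $\tilde L_1$. On $[0,\mu]$,

$$\|\tilde s/\tilde\mu+\dot\beta_1\|\ge\|s/\tilde\mu+\dot\beta_1\|\ge\|s/\mu+\dot\beta_1\|-(1-\mu/\tilde\mu).$$

On $[\mu,\tilde\mu]$ the left side is at least $1$. Hence $\tilde L_1-L_1\ge(\tilde\mu-\mu)^2/\tilde\mu\ge0$. ∎

## IV. Incentive Ratio of Collapsed H-DRFQ

**Theorem 3.** *For $m,H\ge2$,*

$$\rho^c(m,H)=1+m^{H-2}.$$

*For every fixed $\eta\in(0,1)$, the supremum is unchanged if the flow may only multiply its demand for one non-dominant resource by $1/(1-\eta)$.*

For $H=1$ the ratio is $1$ by Lemma 2. For $m=1$ the two rules coincide, and the ratio is $1$ by Theorem 4 below.

### A. Upper Bound

Each level can add a new gain and multiply the gain inherited from below. To bound both effects together, we also track how widely the inflated run spreads its work over the resources. Define

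$$\delta_h=\max\{0,\;L_h/\tilde L_h-1\},\qquad \xi_h=\tilde M_h/\tilde L_h-1,$$

where $\tilde M_h$ is $\|\tilde U_{v_h}\|_1$ at the time $a$ finishes. Since $\|z\|\le\|z\|_1\le m\|z\|$ for every velocity $z$, we have $0\le\xi_h\le m-1$.

*1) One level.* Fix $h\ge2$. Let $\omega(\ell)$ be the total weight, relative to $v_{h-1}$, of the siblings of $v_{h-1}$ that are unfinished at parameter $\ell$. Then $\omega$ is nonincreasing, and

$$\|\dot\beta_h\|\le\omega\le\|\dot\beta_h\|_1 .$$

By (2), in either run,

$$L_h=\int_0^{L_{h-1}}\|\dot\gamma_{v_{h-1}}+\dot\beta_h\|,\qquad\text{with }\|\dot\gamma_{v_{h-1}}\|=1. \tag{3}$$

Put

$$S=\int_0^{\tilde L_{h-1}}(1+\omega),\qquad \sigma=S/\tilde L_h,\qquad q=\tilde L_{h-1}/\tilde L_h .$$

Equation (3) gives $q\le1\le\sigma$.

In the truthful run, the part of (3) over $\ell\le\tilde L_{h-1}$ is at most $\int_0^{\tilde L_{h-1}}(1+\|\dot\beta_h\|)$. This is at most $S$. It is also at most $\tilde L_{h-1}+\tilde L_h$, by (3) for the inflated run.

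The rest of (3) covers an interval of length at most $\delta_{h-1}\tilde L_{h-1}$. Since $1+\omega$ is nonincreasing, this part is at most $\delta_{h-1}S$. Dividing by $\tilde L_h$ gives

$$\delta_h\le\min\{q,\;\sigma-1\}+\sigma\delta_{h-1}. \tag{4}$$

Moreover,

$$\tilde M_h=\tilde M_{h-1}+\int_0^{\tilde L_{h-1}}\|\dot\beta_h\|_1\ge\tilde M_{h-1}+S-\tilde L_{h-1},$$

which gives

$$\sigma\le1+\xi_h-q\,\xi_{h-1}. \tag{5}$$

*2) Induction.* We claim that for $2\le h\le H$,

$$\delta_h+\max\{0,\;1-\xi_h\}\le m^{h-2}. \tag{6}$$

Lemma 2 gives $\delta_1=0$. Then (4) and (5) give $\delta_2\le\min\{1,\xi_2\}$, which is (6) for $h=2$.

For $h\ge3$, put $K=m^{h-3}\ge1$ and $y=\min\{1,\xi_{h-1}\}$. The induction hypothesis reads $\delta_{h-1}\le K-(1-y)$. By (4), (5) and $\sigma\ge q$,

$$\delta_h\le q+\sigma K-\sigma(1-y)\le q+(1+\xi_h-qy)K-q(1-y)\le(1+\xi_h)K .$$

Therefore

$$\delta_h+\max\{0,1-\xi_h\}\le K\max\{2,\;1+\xi_h\}\le mK.$$

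This proves (6), and so $T/\tilde T\le1+m^{H-2}$.

### B. Lower Bound

Fix a small $w\in(0,1/2)$. Let $\hat e_r$ have entry $1$ in coordinate $r$ and $w$ elsewhere. A segment has *type $r$* if $r$ is its largest coordinate. All auxiliary groups below are supplied by Lemma 1.

*1) A factor of two at depth two.* Let $v_1$ consist of $a$ and a group $X$, with weights $w:1$. The path of $X$ alternates between the directions $\hat e_2$ and $\hat e_1$. Take

$$s=\mu(\mathbf 1-\eta e_2),\qquad \tilde s=\mu\mathbf 1,$$

where $\mu$ is $w$ times the length of $X$. Thus $a$ and $X$ finish together in both runs.

When $X$ advances by $\hat e_r$, node $v_1$ advances by $\hat e_r+ws/\mu$, or by $\hat e_r+w\mathbf 1$ in the inflated run. Both vectors have type $r$, and their other coordinates are at most $2w$. Inflation preserves the lengths of the type 1 segments of $v_1$. It multiplies those of type 2 by

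$$\kappa=\frac{1+w}{1+w-w\eta}\in(1,1+w].$$

Put $p_j=(\kappa-1)\kappa^j$. Choose the segments of $X$ so that the truthful path of $v_1$ has these (type, length) pairs:

$$(2,1),\ (1,p_0),\ (2,p_0),\ (1,p_1),\ (2,p_1),\ \dots,\ (1,p_{J-1}),\ (2,p_{J-1}).$$

Since $\kappa=1+p_0$ and $\kappa p_j=p_{j+1}$, the inflated path has the pairs

$$(2,1+p_0),\ (1,p_0),\ (2,p_1),\ (1,p_1),\ \dots,\ (1,p_{J-1}),\ (2,p_J).$$

The two paths have opposite types throughout $[\kappa,L_1]$, where $L_1=2\kappa^J-1$.

Give $v_1$ a sibling $Y$ of equal weight. Its path uses the directions $\hat e_1$ and $\hat e_2$, with the types and lengths of the truthful list. Then (3) gives $L_2=2L_1$.

In the inflated run, the integrand of (3) is at most $2$ on $[0,\kappa]$ and at most $1+2w$ afterwards. Since $\tilde L_1\le\kappa L_1$,

$$\tilde L_2\le2\kappa+(1+2w)\kappa L_1 .$$

Taking $w$ small and then $J$ large brings $\delta_2$ arbitrarily close to $1$.

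*2) A factor of $m$ at each further level.* For $h\ge3$, give $v_{h-1}$ exactly $m$ siblings, each of relative weight $1/w$. The $r$th sibling first moves in direction $\hat e_r$ for a length $\tilde L_{h-1}/w$. It then moves in direction $\hat e_1$ for a length $(L_{h-1}-\tilde L_{h-1})/w$.

For $\ell<\tilde L_{h-1}$ we have $\dot\beta_h=(1/w+m-1)\mathbf 1$, so the integrand of (3) equals $m+1/w$ in both runs. For $\tilde L_{h-1}<\ell<L_{h-1}$, the truthful integrand is at least $m/w$. Hence

$$\delta_h\ge\frac{m}{1+mw}\,\delta_{h-1}.$$

So $\delta_H$ can be brought arbitrarily close to $m^{H-2}$. This completes the proof of Theorem 3. ∎

## V. Incentive Ratio of Dove-tailing H-DRFQ

With memory, the progress of a node's siblings depends on where the node is, and not on the route it took. This prevents the gains from compounding.

**Theorem 4.** *For all $m,H\ge1$,*

$$\min\{\lfloor m/2\rfloor,H\}\le\rho^t(m,H)\le\min\{m,H\}.$$

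*The upper bound is exact if $\min\{m,H\}\le2$ or $m\ge2H$.*

By monotonicity in $m$ and $H$, it suffices to prove the upper bound, $\rho^t(2,2)\ge2$ and $\rho^t(2H,H)\ge H$.

### A. Upper Bound

Let $Z_h$ be the value of $U_{v_h}$ when $a$ finishes. By (2),

$$Z_0=s,\qquad Z_h=Z_{h-1}+\beta_h(\|Z_{h-1}\|).$$

Each step is monotone, so $Z_h\le\tilde Z_h$ for all $h$. Therefore

$$T\le\|Z_H\|_1\le m\|\tilde Z_H\|\le m\tilde T.$$

Until $a$ finishes, the root's path is a sum of $H$ nondecreasing paths. These are the path of $v_1$, and $\beta_h$ on $[0,\|Z_{h-1}\|]$ for $2\le h\le H$. Inflation shortens none of them, by Lemma 2 and $Z_{h-1}\le\tilde Z_{h-1}$. The length of such a sum is at least the length of each summand and at most their total. Hence $T\le H\tilde T$.

### B. Lower Bound for Two Resources

Fix a small $w>0$ and a large $B$. Let the path of a group $X$ run from $0$ to $\langle1,1\rangle$ and then zigzag to $\langle B,B\rangle$ in the directions $\langle w,1\rangle$ and $\langle1,w\rangle$. Take the steps so short that every point of the path satisfies

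$$0\le X_2-X_1\le wX_2/2 .$$

Let $v_1$ consist of $a$ and $X$ with weights $w:1$. Take $s=wB\langle1,\frac12\rangle$ and $\tilde s=wB\langle1,1\rangle$. The truthful and inflated paths of $v_1$ are

$$\Gamma=X+wX_2\langle1,\tfrac12\rangle,\qquad\tilde\Gamma=X+wX_2\langle1,1\rangle .$$

Give $v_1$ a sibling of equal weight whose path $Y$ is $\tilde\Gamma$ with its coordinates exchanged. In the inflated run the root moves along the diagonal, so $\tilde T=2(1+w)B$.

In the truthful run, the first coordinate is a largest one at every point of $\Gamma$ and of $Y$. The rule therefore keeps their first coordinates equal, and the slope of the root's path is the average of their slopes.

After the initial segments, every slope of $\Gamma$ and $Y$ is at most $2w$ or at least $1/(2w)$. Every slope of the root's path is then at most $2w$ or at least $1/(4w)$. On this part of the path the sum norm of the velocity is at most $1+4w$ times its maximum norm, and the sum-norm length is at least $4(B-1)$. Thus $T\ge4(B-1)/(1+4w)$, and $T/\tilde T$ approaches $2$.

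### C. Lower Bound for $2H$ Resources

The first $H$ resources will set the pace of the $H$ levels, and the other $H$ will be used in rotation. Fix large $K$ and $B$. Terms $o(1)$ refer to $\kappa\downarrow1$ and are uniform in $t$.

Put $\pi(t)=0$ for $t<1$, and

$$\pi(t)=e_{H+1+(j\bmod H)}\quad\text{for }\kappa^j\le t<\kappa^{j+1},\ j\ge0 .$$

By a geometric sum, each coordinate of $\int_0^t\pi$ is at most

$$\frac{\kappa-1}{1-\kappa^{-H}}\,t=(1/H+o(1))\,t .$$

For $1\le h\le H$, give $v_{h-1}$ one sibling with path

$$X_h(t)=t\big(\mathbf 1+(K+2h)e_h\big)+K\int_0^t\pi,\qquad 0\le t\le\kappa^HB .$$

For $\kappa$ close to $1$ we have $\|X_h(t)\|=(K+2h+1)t$. Put $n_0=1$ and $n_h=K+3h+\frac12$, and give this sibling the relative weight $(K+2h+1)/n_{h-1}$.

Let $s=Bl$, where $l$ equals $\frac12$ on the first $H$ resources and $1$ on the others. We follow both runs as functions of $t=\|U_a\|\in[0,B]$.

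*1) Truthful run.* Coordinate $h$ of $tl+X_1(t)+\dots+X_h(t)$ equals $n_ht$. It exceeds every other coordinate by at least $(\frac32-o(1))t$. By induction on $h$, the $h$th sibling is at $X_h(t)$. For $t>1$ all $H$ siblings use the same rotating resource, so $T\ge HK(B-1)$.

*2) Inflated run.* For $h\le H$, replace $l_h$ by

$$\tilde l_h=\kappa^hn_h-\kappa^{h-1}(K+2h)-\sum_{k=1}^h\kappa^{k-1}.$$

Then $\frac12<\tilde l_h=\frac12+o(1)$, so this is an inflation and $\|\tilde l\|=1$.

By induction, the $h$th sibling is now at $X_h(\kappa^{h-1}t)$, and $\|\tilde U_{v_h}\|=\kappa^hn_ht$. Indeed, coordinate $h$ of $\tilde U_{v_h}$ has this value by the choice of $\tilde l_h$. It remains the largest, because every coordinate has changed by only $o(1)t$.

The nonzero vectors among $\pi(t),\pi(\kappa t),\dots,\pi(\kappa^{H-1}t)$ are distinct. So the root's velocity with respect to $t$ has norm at most $\kappa^H(K+3H+1)$. Consequently,

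$$\frac T{\tilde T}\ge\frac{HK(B-1)}{\kappa^H(K+3H+1)B},$$

which can be brought arbitrarily close to $H$. This completes the proof of Theorem 4. ∎

## VI. Hierarchical Share Guarantee versus Strategy-Proofness

We now show that no other scheduler can combine (1) with strategy-proofness. The bounds hold for every fair schedule, so they cover randomized schedulers and schedulers that know the future.

### A. Fluid Schedulers

**Theorem 5.** *Let $m\ge2$.*

*(i) There is an instance with six flows, all present at time zero, and an inflation by one of them, such that $\tilde T<T$ for all fair schedules of the two runs.*

*(ii) For every $Q$, there is an instance with seven flows, one of which arrives later, and an inflation such that $T>Q\tilde T$ for all fair schedules of the two runs.*

*Proof.* It suffices to take two resources, CPU and link. Use the binary tree

$$R=\{b,G\},\quad G=\{A,D\},\quad A=\{a,C\},\quad C=\{c,c'\},\quad D=\{d,d'\}.$$

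Siblings have equal weights, except that $c:c'$ and $d:d'$ are both $(1-\varepsilon):\varepsilon$ for a small $\varepsilon>0$. With $N=2967$, the demands are:

| Flow | $a$ | $b$ | $c$ | $c'$ | $d$ | $d'$ |
|---|---|---|---|---|---|---|
| CPU | $N+3$ | $2N$ | $N$ | $3$ | $N$ | $6$ |
| Link | $N+3$ | $4N$ | $N$ | $2$ | $2N$ | $4$ |

Flow $a$ inflates its CPU demand from $2970$ to $3000$. Its direction is $\langle1,1-\theta\rangle$, where $\theta=0$ in the truthful run and $\theta=0.01$ in the inflated run.

Write $x_v=\|u_v\|$. Unless a resource is named, the service of a flow is measured on its dominant resource. The constants in $O(\varepsilon)$ do not depend on the schedule.

*1) Before the first completion.* Let $t^*$ be the first finishing time, and consider $t<t^*$.

The link rate of $D$ is $x_d+\frac23x_{d'}\le x_D$, while $x_d\ge(1-\varepsilon)x_D$. Hence $x_{d'}=O(\varepsilon)$, and likewise $x_{c'}=O(\varepsilon)$.

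The CPU is a dominant resource of every flow in $A$, so $x_A=x_a+x_C$. Then (1) forces $x_a=x_C=x_c+O(\varepsilon)$. It also gives

$$x_a\ge\tfrac18,\qquad x_d\ge\tfrac{1-\varepsilon}4. \tag{7}$$

The link rate of $G$ exceeds its CPU rate by $x_d/2-\theta x_a-O(\varepsilon)>0$. Thus the link is dominant for both $G$ and $b$, and $x_G+x_b=1$. By (1),

$$x_b=x_G=\tfrac12,\qquad x_d+(2-\theta)x_a=\tfrac12+O(\varepsilon). \tag{8}$$

In particular, $t^*\le8N$.

*2) Truthful run.* By (7) and (8), the rates of $a,c,d$ are $\frac18,\frac18,\frac14$, up to $O(\varepsilon)$. So $t^*=8N-O(\varepsilon)$, and each of $b,c,d$ then has $O(\varepsilon)$ work left. By (1), all three finish within a further $O(\varepsilon)$ time.

At that point $a,c',d'$ have $3,3,6$ units left, up to $O(\varepsilon)$. The CPU is dominant for all of them, so (1) forces the rates $\frac14,\frac14,\frac12$ until one finishes. For small $\varepsilon$,

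$$T\ge8N+12-O(\varepsilon)\ge8N+11.9 . \tag{9}$$

*3) Inflated run.* By time $t^*$, flow $d$ has received at most $2N$ and flow $c$ at most $N$. Hence $a$ has received at most $N+O(\varepsilon)$. Integrating (8) gives

$$t^*/2\le4N-\theta N+O(\varepsilon).$$

Since $\theta N=29.67$, flow $b$ has more than $29$ units left. It finishes at a time $t_b>t^*+29$, and the first flow to finish is $c$ or $d$. We establish three facts.

- *Flow $a$ has at most $48$ units left at $t^*$.* If $c$ finishes first, $a$ has received $N-O(\varepsilon)$. Otherwise, (7) and (8) give $x_d\le(2+\theta)x_a+O(\varepsilon)$, so $a$ has received at least $2N/2.01-O(\varepsilon)>2952$.
- *One of $c',d'$ finishes before $t_b$.* Once $c$ finishes, $c'$ has rate at least $\frac18$. Once $d$ finishes, $d'$ has rate at least $\frac14$. In either case $24$ time units suffice.
- *The link is saturated on $[0,t_b]$.* Here $x_b\ge\frac12$, so the link rate of $b$ exceeds its CPU rate by at least $\frac14$. The link rate of $G$ is at most $\frac12$. No flow needs more than $\frac32$ times as much CPU as link, so the CPU rate of $G$ exceeds its link rate by at most $\frac14$. The link is therefore dominant at the root.

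By the third fact, $t_b$ equals the link work done by time $t_b$. By work conservation, the time needed after $t_b$ is at most the sum of the remaining dominant demands. By the first two facts, this sum exceeds the remaining link work by at most $48\theta+2=2.48$. The total link demand is $8N+9$, so

$$\tilde T\le8N+11.48 . \tag{10}$$

Inequalities (9) and (10) prove (i).

*4) One late arrival.* Add a new root whose children are $R$ and a flow $z$, with weights $\lambda:(1-\lambda)$. Flow $z$ has demand $\langle1/\lambda,1/\lambda\rangle$ and arrives at $t_0=8N+11.5$.

Condition (1) is unchanged by rescaling time. So every fair schedule induces a fair schedule of the six flows with respect to the clock $\int_0^t x_R$. Before $t_0$, this clock runs at speed $1$ while $R$ is backlogged. Hence $\tilde T\le t_0$ by (10).

After $t_0$, while both $R$ and $z$ are backlogged, we have $x_R+x_z=1$, and (1) forces $x_R=\lambda$. Flow $z$ stays for at least $1/\lambda$ time units, so (9) gives $T\ge t_0+0.4/\lambda$. Taking $\lambda$ small proves (ii). ∎

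### B. Packet Schedulers

For a packet scheduler, let $U_v(I)$ be the total profile of the packets of $v$ dispatched during an interval $I$. A flow finishes when its last packet is dispatched. Call the scheduler *fair up to $\alpha$* if, for every $I$:

- $\|U_R(I)\|\le|I|+\alpha$;
- $\|U_R(I)\|\ge|I|-\alpha$ when $R$ is backlogged throughout $I$;
- $\|U_v(I)\|\ge\frac{\phi_v}{\phi_{P(v)}}\|U_{P(v)}(I)\|-\alpha$ when $v\ne R$ is backlogged throughout $I$.

**Corollary 6.** *Let $m\ge2$. Suppose a packet scheduler is fair up to some $\alpha$ that depends only on the weighted tree and the packet profiles. Then it is not strategy-proof, and its incentive ratio is unbounded if one flow may arrive late.*

*Proof.* In the instances of Theorem 5, give flow $i$ exactly $k$ packets of profile $s_i$, and multiply the arrival time by $k$.

The functions $U_i([0,kt])/k$ are nondecreasing and $1$-Lipschitz up to an additive $\alpha/k$. Every subsequence therefore has a further subsequence converging locally uniformly to Lipschitz functions. The limit satisfies the three conditions with $\alpha=0$, and differentiation shows that it is a fair fluid schedule.

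While $a$ is backlogged, the conditions give $\|U_a(I)\|\ge(\phi_a/\phi_{\mathrm{root}})|I|-(H+1)\alpha$. Its finishing time divided by $k$ therefore converges to its finishing time in the limit. The strict inequalities of Theorem 5 thus hold for all large $k$. ∎

### C. Discussion

These are worst-case results. The lower bounds of Theorems 3 and 4 use many flows and very unequal weights, and a profitable inflation depends on the other flows' demands. The gain in Theorem 5(i) is small, and only the late arrival makes it large. None of the results contradicts strategy-proofness of *rates* for a fixed set of backlogged flows.

## VII. Related Works

***Strategy-proofness for a fixed population.*** Dominant Resource Fairness (DRF) was introduced and shown to be strategy-proof by Ghodsi et al. [4]. It was carried over to packets in [2], to a fluid benchmark in [3], to hierarchies in clusters in [5], and to hierarchies of flows in [1]. The incentive guarantees in these works compare allocations or rates among a fixed set of competitors. Theorems 3–5 show that, in a hierarchy, they do not extend to finishing times.

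***Finite jobs and changing demands.*** Narayana and Kash [6] study DRF for agents with finite work and no hierarchy, and we claim no novelty for the flat case of Lemma 2. Blue, Im and Lindermayr [7] prove that flat DRF is $\Theta(\sqrt m)$-competitive for total completion time, which concerns efficiency rather than manipulation.

The closest quantitative work on incentives is by Fikioris, Agarwal and Tardos [8]. They obtain a tight incentive ratio for flat DRF with memory and time-varying demands. In their model, when all users need all resources, over-reporting never helps. In a hierarchy, we find that inflation helps even though every flow has one fixed positive profile.

The incentive ratio as a measure comes from market mechanisms [9]. That more work can shorten a schedule goes back to Graham's anomalies [10], which arise from indivisible tasks and precedence constraints. Our model has neither.

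## VIII. Conclusions

For finite fluid flows that start together, with $m,H\ge2$, collapsed H-DRFQ has incentive ratio exactly $1+m^{H-2}$. Unlimited dove-tailing memory reduces the ratio to $\Theta(\min\{m,H\})$. With two or more resources, some manipulation is possible under every work-conserving scheduler that provides the hierarchical share guarantee at all times.

Two questions remain open. One is the exact value of $\rho^t(m,H)$ for $H\ge3$ and $3\le m<2H$. The other is the least incentive ratio that a fair scheduler can achieve when all flows start together.
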